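# Random Bits and Provable Limits of Stable Ridge Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge leverage scores rank the columns of a data matrix, and keeping the top-ranked columns gives a reproducible sketch with provable accuracy. The cost is size. When the rank-$k$ ridge leverage scores decay like $i^{-a}$, McCurdy's deterministic algorithm may keep order $\epsilon^{-1/(a-1)}$ columns to reach spectral error $\epsilon$.

We show that this cost is unavoidable for deterministic rules that are *stable*, meaning that the leverage assigned to each column varies continuously with the matrix. Our setting is the worst case over matrices whose sorted scores, after the first $k+1$, lie below a given envelope. For $\epsilon<1/3$, no stable deterministic rule improves on McCurdy's count by more than one column, even with reweighting and unlimited computation.

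We then determine what a random choice among $L$ seeds can save. For every envelope whose tail beyond the column budget sums to at most one, we find the optimal spectral error, up to constant factors in the error and the budget. For a fixed power-law envelope with $1<a<3/2$, fixed $k$ and small $\epsilon$, the optimal number of columns has order $\epsilon^{-1/(a-1)}/L+\epsilon^{-2/(2a-1)}$. For $a>3/2$, each random bit is worth less. With no decay assumption, $d$ columns and small $\epsilon$, the optimal number is $\min\{d,(k/\epsilon^2)(1+d/L)\}$, up to a factor $O(\log^2(k/\epsilon))$.

## 1 Introduction

Ridge leverage scores measure how much each feature contributes to a regularized version of a sample-by-feature matrix $A\in\mathbb R^{n\times d}$. They were introduced for kernel ridge regression by Alaoui and Mahoney (2015) and adapted to low-rank approximation by Cohen, Musco and Musco (2017). For a target rank $k$, the score of column $\mathbf a_i$ is
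$$
\tau_i=\mathbf a_i^T(AA^T+\lambda I)^{-1}\mathbf a_i,\qquad \lambda=\tfrac1k\|A-A_k\|_F^2,
$$
where $A_k$ is a best rank-$k$ approximation of $A$. Sampling and reweighting $O(k\log(2k)/\epsilon^2)$ columns according to these scores gives, with constant probability, a matrix $C$ with
$$
-\epsilon(AA^T+\lambda I)\preceq CC^T-AA^T\preceq\epsilon(AA^T+\lambda I).\tag{1}
$$

Building on Papailiopoulos, Kyrillidis and Boutsidis (2014), McCurdy (2018) proposed deterministic ridge leverage score (DRLS) sampling. DRLS keeps columns in decreasing order of score until the discarded scores sum to less than $\epsilon$. It satisfies Eqn. 1, together with column subset selection and projection-cost bounds. Under power-law decay with exponent $a>1$ and fixed $k$, it keeps $O(\epsilon^{-1/(a-1)})$ columns. For $a<3/2$ this bound is larger than the one for random sampling.

Determinism alone does not force such a large sketch. The barrier method of Batson, Spielman and Srivastava (2012) attains Eqn. 1 deterministically with $O(k/\epsilon^2)$ weighted columns (Cohen et al., 2015; Cohen, Nelson and Woodruff, 2016). However, the motivation for DRLS is that repeating an analysis should give the same features. For that purpose the answer should also survive an arbitrarily small change in the data, and the greedy choices of the barrier method need not do so. Breiman (1996) raised a similar objection to subset selection in regression.

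We therefore ask how far DRLS can be improved by a rule whose output depends continuously on the matrix. We also let the rule use a short random seed, which can be published with the analysis.

Continuity as a constraint on approximation goes back at least to the nonlinear widths of DeVore, Howard and Micchelli (1989). Kumabe and Yoshida (2023) study it for graph algorithms. Shared seeds come from replicable learning (Impagliazzo et al., 2022), where Dixon et al. (2023) and Chase, Moran and Yehudayoff (2023) obtain lower bounds from Sperner-type and fixed-point theorems. We borrow that general strategy.

Trade-offs between seeds and samples are classical for averaging samplers (Goldreich and Wigderson, 1997; Radhakrishnan and Ta-Shma, 2000), and have been studied for matrix samplers (Xun and Zuckerman, 2024). Those samplers choose their indices without reading the input. Our rules read all of it, so lower bounds for those samplers do not apply. We know of no earlier trade-off between seeds and columns for stable column selection.

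### 1.1 Contributions

We prove that no stable deterministic rule beats the worst-case DRLS count by more than one column (Theorem 1).

For rules with $L$ seeds, we prove a lower bound (Theorem 2) and give a polynomial-time continuous algorithm (Theorem 3). Their spectral errors match whenever the envelope's tail beyond the column budget sums to at most one. The answer involves an $\ell_{2/3}$ quasi-norm of the envelope.

Without any decay assumption, we determine the trade-off up to a squared logarithm (Theorem 4).

For fixed power-law envelopes and fixed $k$, we determine it up to constants (Theorem 5). That theorem covers the spectral bound, column subset selection, projection costs and ridge regression fitted values. We make no claims about statistical risk.

**Table 1:** Worst-case number of columns for Eqn. 1 at small $\epsilon$. In the middle column, $k$ and the envelope are fixed. The tilde hides a factor $O(\log^2(k/\epsilon))$.

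| Rule | Power law, $1<a<3/2$ | No decay assumption |
|---|---|---|
| DRLS | $O(\epsilon^{-1/(a-1)})$ | at most $d$ |
| Random sampling | $O(\epsilon^{-2})$ | $O(k\log(2k)/\epsilon^2)$ |
| Barrier method (not stable) | $O(\epsilon^{-2})$ | $O(k/\epsilon^2)$ |
| Best stable deterministic rule | $\Theta(\epsilon^{-1/(a-1)})$ | exactly $d$ |
| Best stable rule with $L$ seeds | $\Theta(\epsilon^{-1/(a-1)}/L+\epsilon^{-2/(2a-1)})$ | $\tilde\Theta(\min\{d,\frac{k}{\epsilon^2}(1+\frac dL)\})$ |

### 1.2 Notation

All inputs are real and have rank greater than $k\ge1$, so $\lambda>0$. Write
$$
G=AA^T,\qquad M=G+\lambda I,\qquad v_i=M^{-1/2}\mathbf a_i,
$$
so that $\tau_i=\|v_i\|^2$. Standard basis vectors are $e_j$. The letters $c$ and $K$ denote positive absolute constants.

**Sketches.** Weights $w\in[0,\infty)^d$ define the sketch $C=A\operatorname{diag}(\sqrt w)$. Its *size* is its number of nonzero columns, and those columns are *kept*. The leverage assigned to column $i$ is $\mu_i=w_i\tau_i$. Put
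$$
E=M^{-1/2}(CC^T-G)M^{-1/2}=\sum_i(w_i-1)v_iv_i^T .
$$
We use four errors:
$$
\mathrm{err}_{\rm sp}=\|E\|_2,\qquad 
\mathrm{err}_{\rm cs}=\frac{\|A-(CC^+A)_k\|_F^2}{\|A-A_k\|_F^2}-1,
$$
$$
\mathrm{err}_{\rm pc}=\max_X\left|\frac{\|C-XC\|_F^2}{\|A-XA\|_F^2}-1\right|,\qquad
\mathrm{err}_{\rm rr}=\max_{\|y\|=1}\|\hat y_C-\hat y_A\|.
$$
Here $X$ ranges over rank-$k$ orthogonal projections, and $\hat y_A,\hat y_C$ are the ridge regression fits with penalty $\lambda$. The matrix $(CC^+A)_k$ is a best Frobenius-norm approximation of $A$ of rank at most $k$ in the column space of $C$. Eqn. 1 says that $\mathrm{err}_{\rm sp}\le\epsilon$.

**Envelopes.** An *envelope* is a sequence
$$
1=t_1=\dots=t_{k+1}\ge t_{k+2}\ge\dots\ge t_d\ge0,
$$
extended by zeros. Its tails are $T_m=\sum_{i>m}t_i$. The class $\mathcal A(t)$ consists of the $n\times d$ inputs whose $i$th largest score is at most $t_i$ for every $i$. Scores are less than one, so $t_1=\dots=t_d=1$ imposes no restriction.

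We treat decay as an upper bound because the DRLS count depends only on the tails. An initial plateau is natural: the scores sum to at least $k$ (Sec. 5.1), so an exact power law starting at the first index forces $k<\sum_i i^{-a}$.

**Rules.** A *rule with $L=2^\ell$ seeds* is any family of maps $w^1,\dots,w^L:\mathcal A(t)\to[0,\infty)^d$. It uses $\ell$ random bits and is deterministic when $L=1$. The *jump* of seed $s$ at $A$ is
$$
J^s(A)=\limsup_{A'\to A,\ A'\in\mathcal A(t)}\|\mu^s(A')-\mu^s(A)\|_1 .
$$
The seed is *stable at $A$* if $J^s(A)=0$. This holds whenever its weights, or just its sketch, are continuous at $A$.

Let $m^*(\epsilon,L)$ be the least $m$ for which, for every $n$, some rule with $L$ seeds has the following property. At each $A\in\mathcal A(t)$, at least two thirds of the seeds are stable, have size at most $m$, and have $\mathrm{err}_{\rm sp}\le\epsilon$.

## 2 Stable Ridge Leverage Score Column Sampling

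### 2.1 The Binned Algorithm

The algorithm distributes the scores continuously among bins that are fixed in advance. Each seed then selects and reweights bins. The bin weights come from the following lemma, a weighted, vector-valued form of expander sampling (Goldreich and Wigderson, 1997).

**Lemma 1.** *Bin Weights:* Given finitely many capacities $\kappa_b>0$ and integers $m,L\ge1$, one can compute in deterministic polynomial time numbers $\omega_{sb}\ge0$, for $1\le s\le L$, of which $O(mL)$ are nonzero, with the following property. For all vectors $\zeta_b$ in any Euclidean space with $\|\zeta_b\|\le\kappa_b$,
$$
\Big(\frac1L\sum_s\Big\|\sum_b(\omega_{sb}-1)\zeta_b\Big\|^2\Big)^{1/2}
\le\frac{\sum_b\kappa_b}{\sqrt m}+\frac{\big(\sum_b\kappa_b^{2/3}\big)^{3/2}}{\sqrt{mL}} .
$$

The *degree* of bin $b$ is the number of seeds with $\omega_{sb}>0$.

**Algorithm 1.** The parameters are an envelope $t$, a budget $m$ and $L=2^\ell$. Steps 1 and 2 do not read $A$.

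1. For $j=0,\dots,\ell$, set $d_j=2^{j+1}m$ and $\theta_j=t_{d_j}$. For each layer $j\ge1$ with $\theta_{j-1}>\theta_j$, create $2d_j$ bins of capacity $\theta_{j-1}-\theta_j$.
2. Apply Lemma 1 to all the bins together. In each layer, retain the $d_j$ bins of lowest degree, and arrange them as consecutive intervals starting at zero. The length of each interval is its capacity.
3. Compute the scores of $A$ and split them as
$$
\tau_i=(\tau_i-\theta_0)_++\sum_{j=1}^{\ell}p_{ij}+\min(\tau_i,\theta_\ell),\qquad p_{ij}=\min(\tau_i,\theta_{j-1})-\min(\tau_i,\theta_j).
$$
4. In layer $j$, lay intervals of lengths $p_{1j},\dots,p_{dj}$ end to end from zero, in the original column order. Let $o_{ib}$ be the length of the overlap between column $i$ and bin $b$. For discarded bins, $o_{ib}=0$.
5. Given seed $s$, set $\mu_i=(\tau_i-\theta_0)_++\sum_b\omega_{sb}o_{ib}$. Return $w_i=\mu_i/\tau_i$, with $w_i=0$ when $\tau_i=0$.

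Step 4 uses the layout of systematic sampling (Madow, 1949). The columns are never sorted, so ties cause no discontinuity.

## 3 Lower Bounds and Approximation Guarantees

### 3.1 Bounds for Stable Sampling

**Theorem 1.** *Deterministic Lower Bound:* Let $t$ be an envelope, $n\ge k+2$, $0<\epsilon<1/3$, and $N_\epsilon=\min\{m:T_m\le\epsilon\}$. Suppose a deterministic rule is stable and has $\mathrm{err}_{\rm sp}\le\epsilon$ at every matrix in $\mathcal A(t)$. Then it keeps at least $N_\epsilon$ columns of some matrix in $\mathcal A(t)$. Conversely, some such rule always keeps at most $2N_{\epsilon/2}$ columns.

On $\mathcal A(t)$, DRLS keeps at most $N_\epsilon$ columns, or $N_\epsilon+1$ when $T_{N_\epsilon}=\epsilon$. Thus a stable rule gains essentially nothing in the worst case from reweighting or from inspecting the whole matrix. With no decay assumption, it must keep all $d$ columns of some input. DRLS itself can jump at its threshold. The converse uses a soft threshold to remove these jumps.

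For several seeds, the relevant quantity is
$$
\Phi(m,L)=\frac{T_m}{\sqrt m}+\frac{1}{\sqrt{mL}}\Big(\sum_{m<i\le mL}t_i^{2/3}\Big)^{3/2}+T_{mL}.\tag{2}
$$
At $L=1$ it is within a factor of two of the DRLS error bound $T_m$. As $L\to\infty$ it tends to $T_m/\sqrt m$.

**Theorem 2.** *Lower Bound with Seeds:* Let $t$ be an envelope, $m\ge k+1$, $T_m\le k$, and $n\ge k+2+\max(2m,L)$. Put $\varphi=\Phi(3m,L)$. For every rule with $L$ seeds there is an $A\in\mathcal A(t)$ at which every stable seed of size at most $m$ has
$$
\mathrm{err}_{\rm sp}\ge\min\Big\{\frac12,\ \frac{c\,\varphi}{\sqrt{\max(1,T_m)}}\Big\}.\tag{3}
$$
If $T_m\le1$, each such seed also has
$$
\mathrm{err}_{\rm cs}\ge c\varphi^2/k,\qquad \mathrm{err}_{\rm pc}\ge c\varphi/\sqrt k,\qquad \mathrm{err}_{\rm rr}\ge c\varphi/\sqrt k,\tag{4}
$$
and every seed of size at most $m$, stable or not, has
$$
\mathrm{err}_{\rm sp}+J^s(A)\ge c\varphi.\tag{5}
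$$

One matrix defeats all the seeds, so choosing the seed after seeing the data does not help. By Eqn. 5, small discontinuities do not help either: a rule that is substantially more accurate must have jumps of order at least $\varphi$.

**Theorem 3.** *Matching Upper Bound:* Let $t$ be an envelope and $m\ge1$. For every seed, the sketch returned by Algorithm 1 is continuous in $A$. At every $A\in\mathcal A(t)$, at least two thirds of the seeds have size at most $Km$ and
$$
\|E\|_F+|\operatorname{tr}E|\le\delta,\qquad\text{where }\delta=K\,\Phi(m,L).
$$
If $\delta\le1/2$, these seeds also satisfy
$$
\mathrm{err}_{\rm cs}\le\frac{4\bar m}{k^2}\delta^2,\qquad \mathrm{err}_{\rm pc}\le2\delta,\qquad \mathrm{err}_{\rm rr}\le2\delta,
$$
where $\bar m=\min\{j\ge k:T_j\le k/2\}$.

When $T_m\le1$, Theorems 2 and 3 identify Eqn. 2 as the optimal spectral error, up to absolute constants in the error and the budget. Flat scores have larger tails and need different bin weights.

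**Theorem 4.** *No Decay Assumption:* Let $d>k$, $t_1=\dots=t_d=1$, and $0<\epsilon\le c$. Put $R=\frac{k}{\epsilon^2}\big(1+\frac dL\big)$. Then
$$
c\min\{d,R\}\le m^*(\epsilon,L)\le\min\{d,\ KR\log^2(k/\epsilon)\}.
$$

With at most $k/\epsilon^2$ seeds, a constant fraction of all the columns is needed. With $\lceil\log_2d\rceil$ bits, $O(k\epsilon^{-2}\log^2(k/\epsilon))$ columns suffice for any number of rows. The bin weights for this upper bound come from the probabilistic method.

**Theorem 5.** *Power-law Decay:* Fix $k$, $a>1$ and $B\ge(k+1)^a$. Let $t_i=\min(1,Bi^{-a})$ for $i\le d$. For all sufficiently small $\epsilon$ and all $L$,
$$
\sup_d m^*(\epsilon,L)\asymp\epsilon^{-2/(2a-1)}+\epsilon^{-1/(a-1)}g_a(L),\qquad
g_a(L)=\begin{cases}1/L,&a<3/2,\\ \log^3(2L)/L,&a=3/2,\\ L^{-1/(2a-2)},&a>3/2.\end{cases}
$$
The same formula holds if $\mathrm{err}_{\rm sp}$ is replaced by $\mathrm{err}_{\rm pc}$ or $\mathrm{err}_{\rm rr}$. For $\mathrm{err}_{\rm cs}$, it holds with $\sqrt\epsilon$ in place of $\epsilon$ on the right. The implied constants and the threshold on $\epsilon$ depend only on $k,a,B$.

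The lower bounds rest on the next lemma. It lets us build a matrix as though we already knew which of its columns the rule will keep.

**Lemma 2.** *Anticipating the Selection:* Let $\mathcal I\subseteq\{1,\dots,d\}$, let $0\le r\le|\mathcal I|$ be an integer, and let
$$
\mathcal X=\Big\{x\in[0,1]^{L\times\mathcal I}:\ \sum_ix_{si}=r\text{ for every }s\Big\}.
$$
Let $x\mapsto A(x)\in\mathcal A(t)$ be continuous. For every rule there is an $x\in\mathcal X$ such that each seed keeping at most $r$ columns from $\mathcal I$ at $A(x)$ satisfies
$$
\sum_{i\in\mathcal I}(1-x_{si})\,\mu_i^s(A(x))\le J^s(A(x)).
$$
In particular, if such a seed is stable at $A(x)$, then $x_{si}=1$ for every $i\in\mathcal I$ that it keeps.

## 4 Power-law Illustration

Take $a=5/4$. By Theorem 5, stable deterministic selection needs order $\epsilon^{-4}$ columns. Each random bit halves the leading term until it reaches $\epsilon^{-4/3}$, which takes $\frac83\log_2(1/\epsilon)+O(1)$ bits.

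For $a=2$, the deterministic count has order $\epsilon^{-1}$ and the floor is $\epsilon^{-2/3}$. Each halving now takes two bits.

The change occurs at $a=3/2$, the threshold for convergence of $\sum_i i^{-2a/3}$. This is also the exponent at which the DRLS bound crosses the random sampling bound. The floor $\epsilon^{-2/(2a-1)}$ applies to unstable rules too, since its proof in Sec. 5.4.2 does not use stability.

## 5 Proofs

### 5.1 Brief Review

Let $\sigma_j$ be the singular values of $A$, padded with zeros. The Gram matrix of the $v_i$ has diagonal $\tau$ and eigenvalues $h_j=\sigma_j^2/(\sigma_j^2+\lambda)$. Hence $\sum_iv_iv_i^T\preceq I$. Since $\sum_{j>k}\sigma_j^2=k\lambda$,
$$
k(1-h_k)=\frac{k\lambda}{\sigma_k^2+\lambda}\le\sum_{j>k}h_j\le k.\tag{6}
$$
It follows that $k\le\sum_i\tau_i\le2k$. The upper bound is due to Cohen, Musco and Musco (2017).

For all vectors $u,f$, the definition of $E$ gives
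$$
|u^T(CC^T-G)f|\le\mathrm{err}_{\rm sp}\sqrt{(u^TMu)(f^TMf)}.\tag{7}
$$
In particular, if $f\ne0$ and $C^Tf=0$, then $\mathrm{err}_{\rm sp}\ge f^TGf/f^TMf$. Applying this to a matrix whose only nonzero columns are $\sqrt k e_1,\dots,\sqrt k e_{k+1}$ shows that error below $1/2$ requires at least $k+1$ columns in the worst case.

For $A\in\mathcal A(t)$ and any integer $r\ge1$,
$$
\sum_i\min(\tau_i,t_{2r})\le2rt_{2r}+T_{2r}\le2T_r.\tag{8}
$$

We use four published results.

**Fixed points** (Kakutani, 1941). Let $\mathcal X$ be a nonempty compact convex subset of a Euclidean space. If $F$ assigns a nonempty convex subset of $\mathcal X$ to each point of $\mathcal X$ and has closed graph, then $x\in F(x)$ for some $x$.

**Sparsification** (Cohen, Nelson and Woodruff, 2016, Sec. 4 of the arXiv version). Suppose $\sum_ey_ey_e^T\preceq I$ and $\sum_e\|y_e\|^2\le r$, where $r\ge1$. For $0<\delta<1$, one can compute in deterministic polynomial time weights $\omega_e\ge0$, of which $O(r/\delta^2)$ are nonzero, with $\|\sum_e(\omega_e-1)y_ey_e^T\|_2\le\delta$.

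**Grothendieck's inequality** (see Pisier, 2012). If real vectors $u_s,y_b$ have norm at most one, then the matrix $(\langle u_s,y_b\rangle)_{s,b}$ is a linear combination of rank-one sign matrices whose coefficients have absolute sum at most $2$.

**Restricted isometry** (Brugiapaglia et al., 2021, Theorem 1.1). There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_Q$ be independent copies of a random vector $X\in[-1,1]^N$. Let $\mathcal T\subseteq\{f:\|f\|_1\le\sqrt r\}$, $0<\delta<\delta_0$, and $Q\ge c_0\delta^{-2}r\log(eN)\log^2(r/\delta)$. With probability at least $1-2e^{-\delta^2Q/r}$,
$$
\sup_{f\in\mathcal T}\Big|\frac1Q\sum_{j=1}^Q\langle f,X_j\rangle^2-\mathbb E\langle f,X\rangle^2\Big|\le c_1\delta\Big(1+\sup_{f\in\mathcal T}\mathbb E\langle f,X\rangle^2\Big).
$$

### 5.2 Proof of Lemma 2

For $x\in\mathcal X$, let $\chi(x)\in\mathcal X$ be the zero-one array whose $s$th row marks the $r$ largest entries of $\mu^s(A(x))$ in $\mathcal I$. Break ties by index.

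Let $F(x)$ be the convex hull of the values that $\chi$ takes in every neighborhood of $x$. Since $\chi$ takes finitely many values, $F(x')\subseteq F(x)$ for all $x'$ near $x$. Thus $F$ has closed graph, and Kakutani's theorem gives $x\in F(x)$.

Fix a seed $s$ as in the lemma, and let $\mu$ be the restriction of $\mu^s(A(x))$ to $\mathcal I$. Choose an $r$-element set $S\subseteq\mathcal I$ containing its support. For $x'\in\mathcal X$, define $\mu'$ in the same way, and let $S'$ be the set marked in row $s$ of $\chi(x')$.

Since $S'$ contains the largest entries of $\mu'$, we have $\sum_{S\setminus S'}\mu_i'\le\sum_{S'\setminus S}\mu_i'$. Also $\mu$ vanishes on $S'\setminus S$. Therefore
$$
\sum_i(1-\chi(x')_{si})\mu_i=\sum_{S\setminus S'}\mu_i
\le\sum_{S\setminus S'}(\mu_i-\mu_i')+\sum_{S'\setminus S}(\mu_i'-\mu_i)\le\|\mu-\mu'\|_1 .
$$
Letting $x'\to x$ gives $\sum_i(1-y_{si})\mu_i\le J^s(A(x))$ for every array $y$ that generates $F(x)$. This inequality is affine in $y$, so it holds for $y=x$. ∎

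### 5.3 Proof of Theorem 1

Suppose the rule always keeps at most $m=N_\epsilon-1$ columns. By Sec. 5.1, $m\ge k+1$. Put
$$
\eta=\min(T_m,1/3)>\epsilon,\qquad g=\frac{\eta}{1-\eta}\le\frac12 .
$$

We use Lemma 2 with $L=1$, $\mathcal I=\{k+2,\dots,d\}$ and $r=m-k-1$. For $x\in\mathcal X$, let $Z(x)=\sum_{i\in\mathcal I}t_i(1-x_i)$. Monotonicity of $t$ gives $Z(x)\ge T_m\ge\eta$. Define $A(x)$ by
$$
\mathbf a_i=\sqrt{k-g}\;e_i\quad(i\le k+1),\qquad
\mathbf a_i=\sqrt{\frac{g\,t_i(1-x_i)}{Z(x)}}\;e_{k+2}\quad(i\in\mathcal I).
$$
The nonzero eigenvalues of $G$ are $k-g$, repeated $k+1$ times, and $g\le k-g$. Hence $\lambda=1$. For $i\in\mathcal I$,
$$
\tau_i=\eta\,t_i(1-x_i)/Z(x)\le t_i,
$$
so $A(x)\in\mathcal A(t)$.

Take $x$ from Lemma 2. Dropping one of the first $k+1$ columns would give error at least $(k-g)/(k-g+1)\ge1/3$, by Eqn. 7. The rule therefore keeps them all, and keeps at most $r$ columns from $\mathcal I$.

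Any kept column in $\mathcal I$ has $x_i=1$, which makes it a zero column. So none is kept, and $C^Te_{k+2}=0$. Eqn. 7 gives $\mathrm{err}_{\rm sp}\ge g/(1+g)=\eta>\epsilon$, a contradiction.

For the converse, let $r=N_{\epsilon/2}$ and assign $\mu_i=(\tau_i-t_{2r})_+$. This is continuous in $A$ and has at most $2r$ nonzero entries. By Eqn. 8, $\|E\|_2\le\sum_i(\tau_i-\mu_i)\le2T_r\le\epsilon$. ∎

### 5.4 Proof of Theorem 2

We may assume $\varphi>0$, so $d>3m$. Write $T=T_m>0$ and $\rho=\min(1,T^{-1/2})$.

#### 5.4.1 The matrices

Let $\mathcal Z$ be the span of $e_{k+2},\dots,e_n$. Given unit vectors $z_i\in\mathcal Z$ for $i>m$, define
$$
\mathbf a_i=\begin{cases}\sqrt k\,e_i,&i\le k+1,\\0,&k+1<i\le m,\\ \sqrt{t_i/2}\,(\rho\sqrt k\,e_1+z_i),&i>m.\end{cases}\tag{9}
$$
The first $k+1$ columns give $\sigma_{k+1}^2\ge k$. The rows after the first $k$ have total squared norm $k+T/2$. Hence $1\le\lambda\le3/2$.

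It follows that $M\succeq kI_{k+1}\oplus I$, and so $\tau_i\le t_i(\rho^2+1)/2\le t_i$ for $i>m$. Thus $A\in\mathcal A(t)$. We also have
$$
e_1^TGe_1=k(1+\rho^2T/2)\le3k/2,\qquad e_1^TMe_1\le3k.\tag{10}
$$

We will choose the $z_i$ so that every seed $s$ of size at most $m$ has a unit vector $f\in\mathcal Z$ with three properties:

- **(a)** $\langle f,z_i\rangle\ge0$ for all $i>m$.
- **(b)** $\gamma:=\frac12\sum_{i>m}t_i\langle f,z_i\rangle\ge\varphi/17$.
- **(c)** $\sum_{i>m}\mu_i^s\langle f,z_i\rangle\le J^s(A)/\sqrt2$.

Note that $e_1^TGf=\rho\sqrt k\,\gamma$. For a stable seed, (a) and (c) imply $C^Tf=0$.

#### 5.4.2 The first term

Suppose $T_{3m}/\sqrt{3m}\ge\varphi/2$. Here we adapt the examples of Deshpande and Vempala (2006) and Boutsidis, Drineas and Magdon-Ismail (2014).

Assign the indices $i>m$ cyclically to $2m$ groups. Let $z_i=u_j$ in group $j$, where $u_1,\dots,u_{2m}\in\mathcal Z$ are orthonormal. By monotonicity, the sum of $t_i$ over each group is at least $T_{3m}/(2m)$.

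A sketch of size at most $m$ misses at least $m$ groups. Let $f$ be the sum of the vectors $u_j$ of $m$ missed groups, divided by $\sqrt m$. Then (a) holds, the left side of (c) is zero, and $\gamma\ge T_{3m}/(4\sqrt m)\ge\varphi/5$.

#### 5.4.3 The remaining terms

Otherwise, the last two terms of $\Phi(3m,L)$ sum to at least $\varphi/2$. Take orthonormal vectors $u_0,\dots,u_L\in\mathcal Z$, and let $\mathcal I=\{m+1,\dots,d\}$ and $r=m$. For $x\in\mathcal X$, set
$$
q_i=\sum_sx_{si}^2,\qquad z_i=\frac{u_0-\sum_sx_{si}u_s}{\sqrt{1+q_i}}.
$$
These unit vectors depend continuously on $x$, and $\sum_iq_i\le mL$.

Choose $x$ by Lemma 2. For seed $s$, take $f=(u_0+u_s)/\sqrt2$. Then
$$
\langle f,z_i\rangle=\frac{1-x_{si}}{\sqrt{2(1+q_i)}} .
$$
This proves (a), and with Lemma 2 it proves (c).

For (b), let $S$ contain the $m$ indices in $\mathcal I$ with largest $t_i/\sqrt{1+q_i}$. List $\mathcal I\setminus S$ as $i_1<i_2<\cdots$. Then $i_j\le2m+j$, so $t_{i_j}\ge t_{2m+j}$. Writing $q'_{2m+j}=q_{i_j}$, we obtain
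$$
2\sqrt2\,\gamma\ge\sum_{i\in\mathcal I\setminus S}\frac{t_i}{\sqrt{1+q_i}}\ge\Psi:=\sum_{2m<i\le d}\frac{t_i}{\sqrt{1+q_i'}} .
$$
At most $mL$ of the $q_i'$ exceed one. Hence $\sqrt2\,\Psi\ge T_{2m+mL}\ge T_{3mL}$. Hölder's inequality gives
$$
\sum_{3m<i\le3mL}t_i^{2/3}\le\Psi^{2/3}\Big(3mL+\sum_iq_i'\Big)^{1/3}\le\Psi^{2/3}(4mL)^{1/3}.
$$
The last two terms of $\Phi(3m,L)$ therefore sum to at most $(2/\sqrt3+\sqrt2)\Psi\le3\Psi$. So $\Psi\ge\varphi/6$ and $\gamma\ge\varphi/17$.

#### 5.4.4 Spectral error

Consider a stable seed with $\mathrm{err}_{\rm sp}<1/2$. Since $C^Tf=0$, Eqn. 7 gives $f^TGf\le\frac12f^TMf$. Thus $f^TMf\le2\lambda\le3$. Applying Eqn. 7 with $u=e_1$ yields $\rho\sqrt k\,\gamma\le3\sqrt k\,\mathrm{err}_{\rm sp}$, which proves Eqn. 3.

For the rest of the proof assume $T\le1$. Then $\rho=1$, $f^TMf\le2$, and
$$
\|G\|_2\le k+\sum_{i>m}\|\mathbf a_i\|^2=k+\tfrac12T(k+1)\le2k.
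$$

For $i>m$, Cauchy–Schwarz and Eqn. 10 give $\tau_i\ge(e_1^T\mathbf a_i)^2/(e_1^TMe_1)\ge t_i/6$. By (a) and (c), every seed of size at most $m$ has
$$
e_1^TCC^Tf=\frac{\sqrt k}2\sum_{i>m}w_it_i\langle f,z_i\rangle\le\frac{3\sqrt k}{\sqrt2}J^s(A).
$$
Eqn. 7 now gives $\gamma\le\sqrt6\,\mathrm{err}_{\rm sp}+\frac3{\sqrt2}J^s(A)$, proving Eqn. 5.

#### 5.4.5 The other errors

Fix a stable seed, so $C^Tf=0$.

*Ridge regression.* Every fit $\hat y_C$ is orthogonal to $f$, while $\hat y_A=GM^{-1}y$. Therefore
$$
\mathrm{err}_{\rm rr}\ge\|M^{-1}Gf\|\ge\frac{\|Gf\|}{\|M\|_2}\ge\frac{\gamma}{4\sqrt k}.
$$

*Projection costs.* Let $X_\pm$ project onto the span of $(e_1\pm f)/\sqrt2$ and $e_2,\dots,e_k$. The two costs for $C$ are equal. The two costs for $A$ differ by $2e_1^TGf=2\sqrt k\,\gamma$, and their sum is
$$
2k+e_1^TGe_1+T-f^TGf\le9k/2.
$$
Hence $\mathrm{err}_{\rm pc}\ge4\gamma/(9\sqrt k)$.

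*Column subset selection.* Let $G'=(I-ff^T)G(I-ff^T)$, and let $\nu$ be its largest eigenvalue. The columns of $(CC^+A)_k$ are orthogonal to $f$. Its squared error is therefore at least $\operatorname{tr}G$ minus the sum of the $k$ largest eigenvalues of $G'$. Each eigenvalue of $G'$ is at most the corresponding eigenvalue of $G$, so
$$
k\lambda\,\mathrm{err}_{\rm cs}\ge\|G\|_2-\nu.\tag{11}
$$

We have $\nu\ge e_1^TGe_1=k(1+T/2)>k$. The vectors $e_2,\dots,e_{k+1}$ are eigenvectors of $G'$ with eigenvalue $k$. A unit eigenvector for $\nu$ can thus be written as $u=\alpha e_1+z$, with $\alpha\ge0$, $z\in\mathcal Z$ and $z\perp f$.

The $\mathcal Z$-component of $G'u=\nu u$ gives $\nu\|z\|\le\frac T2(\sqrt k\,\alpha+\|z\|)$. Since $\nu-T/2\ge k$, we get $\|z\|\le\alpha/2$, and so $\alpha\ge2/\sqrt5$. By (a),
$$
f^TGu=\frac12\sum_{i>m}t_i\langle f,z_i\rangle\big(\sqrt k\,\alpha+\langle z_i,z\rangle\big)\ge\gamma\sqrt{k/5}.
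$$
The matrix $\|G\|_2I-G$ is positive semidefinite. Its determinant on the orthonormal pair $u,f$ gives
$$
(\|G\|_2-\nu)\,\|G\|_2\ge k\gamma^2/5 .
$$
Together with $\|G\|_2\le2k$, $\lambda\le3/2$ and Eqn. 11, this yields $\mathrm{err}_{\rm cs}\ge\gamma^2/(15k)$. Eqn. 4 follows from (b). ∎

### 5.5 Proof of Lemma 1

Define
$$
\Gamma=\sum_b\kappa_b^{2/3},\qquad
\beta_b=\min\Big(\frac1{\sqrt L},\frac{\kappa_b^{1/3}}{\sqrt\Gamma}\Big),\qquad
\Lambda=\sum_b\frac{\kappa_b}{\beta_b},\qquad
\alpha_b=\sqrt{\frac{\kappa_b}{\beta_b\Lambda}} .
$$
Then $\sum_b\alpha_b^2=1$, $\sum_b\beta_b^2\le1$, and $\Lambda\le\sqrt L\sum_b\kappa_b+\Gamma^{3/2}$.

Work in a space with one coordinate for each seed and one for each bin. Put $y_{sb}=(\alpha_be_s,\beta_be_b)/\sqrt2$. Since $(p+q)(p+q)^T\preceq2pp^T+2qq^T$ for all vectors $p,q$,
$$
\sum_{s,b}y_{sb}y_{sb}^T\preceq I_L\oplus\operatorname{diag}(L\beta_b^2)\preceq I.
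$$
Also $\sum_{s,b}\|y_{sb}\|^2\le L$. The sparsification theorem with accuracy $1/(2\sqrt m)$ gives weights $\omega_{sb}$, of which $O(mL)$ are nonzero.

The off-diagonal block of the error matrix is $W/2$, where $W_{sb}=(\omega_{sb}-1)\alpha_b\beta_b$. Hence $\|W\|_2\le1/\sqrt m$. Applying $W$ to the matrix with rows $\zeta_b/(\alpha_b\beta_b)$ gives
$$
\sum_s\Big\|\sum_b(\omega_{sb}-1)\zeta_b\Big\|^2\le\frac1m\sum_b\frac{\kappa_b^2}{\alpha_b^2\beta_b^2}=\frac{\Lambda^2}m .
$$
Divide by $L$ and take square roots. ∎

### 5.6 Proof of Theorem 3

#### 5.6.1 Continuity and size

The scores and overlaps are continuous in $A$. So $\mu_i$ is continuous, and it vanishes when $\mathbf a_i=0$. Otherwise, column $i$ of $C$ is $\sqrt{\mu_i}\,\mathbf a_i/\sqrt{\tau_i}$. Since $\|\mathbf a_i\|^2\le\|M\|_2\tau_i$, this column is continuous at $\mathbf a_i=0$ as well.

Let $A\in\mathcal A(t)$. Fewer than $d_j$ scores exceed $\theta_j$. Layer $j$ therefore has fewer than $d_j$ nonzero pieces, each no longer than a bin. They fit in the retained bins, and each has positive overlap with at most two bins.

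Let $Q_j$ be the total degree of all $2d_j$ bins in the layer. Each retained bin has degree at most $Q_j/d_j$. The sizes of the $L$ sketches thus sum to at most
$$
2mL+2\sum_jQ_j=O(mL).
$$

#### 5.6.2 The error matrix

In the Euclidean space $\mathbb R^{n\times n}\times\mathbb R$, let $\xi_i=(v_iv_i^T/\tau_i,\,1)/\sqrt2$, with $\xi_i=0$ if $\tau_i=0$. Then $\|\xi_i\|\le1$, so $\zeta_b=\sum_io_{ib}\xi_i$ has norm at most $\kappa_b$. For seed $s$,
$$
\frac{(E,\operatorname{tr}E)}{\sqrt2}=\sum_i(\mu_i-\tau_i)\xi_i=\sum_b(\omega_{sb}-1)\zeta_b-\sum_i\min(\tau_i,\theta_\ell)\,\xi_i .
$$
By Eqn. 8, the last sum has norm at most $2T_{mL}$. For $p\in\{1,2/3\}$, monotonicity gives
$$
\sum_b\kappa_b^p\le\sum_{j=1}^\ell2^{j+2}m\,t_{2^jm}^p\le8\sum_{m<i\le mL}t_i^p.
$$
By Lemma 1, the average of $\|E\|_F+|\operatorname{tr}E|$ over the seeds is at most $46\,\Phi(m,L)$. Apply Markov's inequality to the size and to this error, each with failure probability $1/6$. This proves the first assertion.

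#### 5.6.3 Consequences

Suppose $\|E\|_F+|\operatorname{tr}E|\le\delta\le1/2$.

*Ridge regression.* We have
$$
\hat y_C-\hat y_A=\lambda M^{-1/2}\big(I-(I+E)^{-1}\big)M^{-1/2}y .
$$
Since $M\succeq\lambda I$, this gives $\mathrm{err}_{\rm rr}\le2\delta$.

*Projection costs.* It is known that a spectral bound and a trace condition give projection-cost preservation (Cohen, Musco and Musco, 2017; Musco and Musco, 2020). We prove the form needed here.

Let $Y=I-X$. The matrix $M^{1/2}YM^{1/2}$ is orthogonally similar to $YMY=\lambda I+YGY-\lambda X$. Hence
$$
|\operatorname{tr}Y(CC^T-G)|=|\operatorname{tr}(M^{1/2}YM^{1/2}E)|\le\lambda|\operatorname{tr}E|+\|E\|_2\big(\operatorname{tr}(YGY)+k\lambda\big).
$$
Since $k\lambda\le\operatorname{tr}(YGY)=\|A-XA\|_F^2$, we get $\mathrm{err}_{\rm pc}\le2\delta$.

*Column subset selection.* Let $P=CC^+$, and let $U_k,\Sigma_k$ contain the top $k$ left singular vectors and singular values of $A$. Comparing $(PA)_k$ with $PA_k$ gives
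$$
k\lambda\,\mathrm{err}_{\rm cs}\le\|(I-P)A_k\|_F^2=\|(I-P)GU_k\Sigma_k^{-1}\|_F^2 .
$$
Because $(I-P)C=0$, we have $(I-P)G=-(I-P)M^{1/2}EM^{1/2}$. From $M\preceq2(CC^T+\lambda I)$ we get $\|(I-P)M^{1/2}\|_2^2\le2\lambda$. Finally, $\|M^{1/2}U_k\Sigma_k^{-1}\|_2^2=1/h_k$. Thus
$$
\mathrm{err}_{\rm cs}\le\frac{2\delta^2}{kh_k}.
$$
The eigenvalues of a symmetric matrix majorize its diagonal, so $\sum_{j>\bar m}h_j\le T_{\bar m}\le k/2$. Eqn. 6 then gives $k(1-h_k)\le(\bar m-k)h_k+k/2$. This rearranges to $h_k\ge k/(2\bar m)$, which completes the proof. ∎

### 5.7 Proof of Theorem 4

#### 5.7.1 Lower bound

Let $m=m^*(\epsilon,L)$. By Sec. 5.1, $m\ge k+1$, and we may assume $m\le d/12$.

Restrict the rule to the envelope with $t_i=k/d$ for $k+1<i\le d$. For this envelope, $T_m\le k$ and $T_{3m}\ge3k/4$. Taking $n$ large, Eqn. 3 gives
$$
\Phi(3m,L)\le K\epsilon\sqrt k.
$$
The first term of $\Phi$ forces $m\ge ck/\epsilon^2$.

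If $3mL\le d/2$, the third term is at least $k/2$, which is impossible for small $\epsilon$. So $3mL>d/2$, and the sum in the second term has at least $d/4$ nonzero summands. That term is then at least $\frac k8\sqrt{d/(3mL)}$, which forces $m\ge ckd/(\epsilon^2L)$.

#### 5.7.2 Bin weights

Create $2d$ bins of capacity $2k/d$. Let $\delta$ be a small constant multiple of $\epsilon$, and put
$$
Q=\lceil K\delta^{-2}k(L+d)\log^2(k/\delta)\rceil .
$$
Draw $Q$ seed–bin pairs independently and uniformly. Let $\omega_{sb}$ be $2dL/Q$ times the number of draws of $(s,b)$.

We claim that some outcome has the following property. For all positive semidefinite matrices $Y_b$, of any common order, with $\operatorname{tr}Y_b\le2k/d$ and $\sum_bY_b\preceq I$,
$$
\frac1L\sum_s\|E_s\|_2\le8c_1\delta,\qquad\text{where }E_s=\sum_b(\omega_{sb}-1)Y_b.\tag{12}
$$

To prove this, associate with $(s,b)$ the vector $X_{sb}=(\pi_s\pi'_b)_{\pi,\pi'}$. Its $2^{L+2d}$ coordinates are indexed by pairs of sign vectors $\pi\in\{\pm1\}^L$ and $\pi'\in\{\pm1\}^{2d}$. Let $X$ be $X_{sb}$ for a uniformly random pair. Apply the restricted isometry theorem with $r=16k$ to
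$$
\mathcal T=\{f:\|f\|_1\le4\sqrt k,\ \mathbb E\langle f,X\rangle^2\le1\},
$$
and fix a successful outcome. After rescaling, every $f$ with $\|f\|_1\le4\sqrt k$ has deviation at most $2c_1\delta(1+\mathbb E\langle f,X\rangle^2)$.

Take any vectors with $\|u_s\|\le1$ and $\|y_b\|^2\le2k/d$. By Grothendieck's inequality, there is an $f$ with $\|f\|_1\le4\sqrt k$ such that $\langle f,X_{sb}\rangle=\sqrt{2d}\,\langle u_s,y_b\rangle$ for all $s,b$. Hence
$$
\Big|\frac1L\sum_{s,b}(\omega_{sb}-1)\langle u_s,y_b\rangle^2\Big|\le2c_1\delta\Big(1+\frac1L\sum_{s,b}\langle u_s,y_b\rangle^2\Big).
$$

Now let $y_b$ be a sum of orthonormal eigenvectors of $Y_b$, each multiplied by the square root of its eigenvalue and an independent random sign. Then $\|y_b\|^2=\operatorname{tr}Y_b$ always, and $\mathbb E\,y_by_b^T=Y_b$. Averaging the last inequality over the signs gives
$$
\Big|\frac1L\sum_su_s^TE_su_s\Big|\le4c_1\delta .
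$$
Choose $u_s$ to be a unit eigenvector of $E_s$ whose eigenvalue has largest absolute value. Apply the bound once to the seeds where that eigenvalue is positive, setting the other $u_s$ to zero. Apply it again to the remaining seeds. Adding the two bounds proves Eqn. 12.

#### 5.7.3 The rule

Retain the $d$ bins of lowest degree. Each has degree at most $Q/d$, and their total capacity is $2k$. Lay the scores $\tau_1,\dots,\tau_d$ across them as in Step 4 of Algorithm 1, and set $\mu_i^s=\sum_b\omega_{sb}o_{ib}$. This is continuous in $A$.

At most $2d$ overlaps are positive, so the average size is at most $2Q/L=O(R\log^2(k/\epsilon))$.

Put $Y_b=\sum_{i:\tau_i>0}o_{ib}v_iv_i^T/\tau_i$. These matrices satisfy the hypotheses of Eqn. 12, and $E_s$ is the error matrix of seed $s$. With $\delta\le\epsilon/(48c_1)$, Markov's inequality gives the required size and error for at least two thirds of the seeds. The bound $m^*\le d$ follows by keeping every column. ∎

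### 5.8 Proof of Theorem 5

For $i\le d$ we have $i^{-a}\le t_i\le Bi^{-a}$. If $d\ge2mL$, comparison with integrals gives $T_m\asymp m^{1-a}$ and $T_{mL}\asymp(mL)^{1-a}$.

The middle term of Eqn. 2 vanishes for $L=1$. For $L\ge2$, it has order
$$
\begin{cases}(mL)^{1-a},&a<3/2,\\ (mL)^{-1/2}\log^{3/2}L,&a=3/2,\\ m^{1-a}L^{-1/2},&a>3/2.\end{cases}
$$
In every case,
$$
\Phi(m,L)\asymp m^{1/2-a}+\big(g_a(L)/m\big)^{a-1}.\tag{13}
$$
The upper estimate holds for all $d$. Also $\bar m$ is bounded in terms of $k,a,B$. Theorem 3 and Eqn. 13 therefore give all the upper bounds.

For the lower bounds, fix $m_1\ge k+1$ with $B\sum_{i>m_1}i^{-a}\le1$. Suppose $m$ columns suffice for every $d$, and put $m'=\max(m,m_1)$. Apply Theorem 2 with budget $m'$, $d\ge6m'L$ and $n$ large. For the spectral, projection-cost and ridge regression errors, it gives
$$
(m')^{1/2-a}+\big(g_a(L)/m'\big)^{a-1}=O(\epsilon).
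$$
For column subset selection, the right side is $O(\sqrt\epsilon)$. When $\epsilon$ is small, the first term forces $m'>m_1$, so $m'=m$. Solving for $m$ in each term proves the theorem. ∎
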